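# Sparsified SGD with Memory beyond the Contraction Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed training is often limited by communication. A common remedy sends only $k$ numbers per $d$-dimensional stochastic gradient and keeps the rest in memory. Stich, Cordonnier and Jaggi proved that this preserves the asymptotic rate of SGD. The best later bounds still multiply the condition number $\kappa$ by $d/k$, which is unavoidable if one knows only that the compressor is a contraction.

We show that concrete compressors often avoid this factor. For the unchanged algorithm we replace $\kappa d/k$ by $\Lambda/\mu$, where $\mu$ is the strong convexity constant and $\Lambda$ measures smoothness relative to the compressor. The new quantity is never larger, can be smaller by a factor of order $d/k$, and leaves the optimal noise term intact. On regularized linear models, random projections with memory attain the complexity of SGD with $d/k$ *added* to the condition number. With momentum at the receiver, $\Lambda/\mu$ improves further to $\sqrt{d\Lambda/(k\mu)}$. This is below the best known accelerated bound by a factor of up to $\sqrt{d/k}$.

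## 1 Introduction

Stochastic gradient descent (SGD) minimizes $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$ using one component gradient per step. When these gradients cross a network, their size is often the main cost. SGD with memory (Mem-SGD) [1, 2] sends a compressed vector and saves the remainder:

$$
p_t=m_t+\eta_t\nabla f_{i_t}(x_t),\qquad g_t=\operatorname{comp}(p_t),\qquad m_{t+1}=p_t-g_t,\qquad x_{t+1}=x_t-g_t. \tag{1}
$$

Here $m_0=0$, the index $i_t$ is uniform in $[n]$, and all randomness is drawn afresh in each step. The operator is a *$k$-contraction*: $\mathbb E\|p-\operatorname{comp}(p)\|^2\le(1-\delta)\|p\|^2$, where $\delta:=k/d$.

Let $f$ be $\mu$-strongly convex and $L$-smooth, with minimizer $x^\star$, minimum $f^\star$ and $\kappa=L/\mu$. If the stochastic gradients have second moment at most $G^2$, Theorem 2.4 of Stich, Cordonnier and Jaggi [1] gives

$$
\mathbb Ef(\bar x_T)-f^\star=O\Big(\frac{G^2}{\mu T}+\frac{\kappa G^2}{\delta^2\mu T^2}+\frac{G^2}{\delta^3\mu T^3}\Big) \tag{2}
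$$

for an averaged iterate $\bar x_T$. This analysis and its refinements charge $L\|m_t\|^2$ for the memory, as if all of it pointed in the direction of largest curvature. They therefore cannot tell top-$k$ from random-$k$. In this paper we give an analysis that avoids this charge.

### 1.1 Related Work

For gradient variance $\sigma^2$, the best general bounds we know on the number of messages needed to reach error $\varepsilon$ are

$$
\tilde O\Big(\frac dk\,\kappa\log\frac1\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\Big)
\qquad\text{and}\qquad
\tilde O\Big(\frac dk\sqrt\kappa\,\log\frac1\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\Big). \tag{3}
$$

The first is due to Stich and Karimireddy [3] and holds for Mem-SGD. Berg Thomsen, Taylor and Dieuleveut [4] give tight deterministic rates for worst-case contractions. The second is due to He et al. [5], who use a different, accelerated method. They also prove a lower bound of this order for zero-respecting distributed methods, in the worst case over functions and compressors. Other work treats heterogeneous workers [6, 7] and other forms of acceleration [8, 9].

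Better guarantees for top-$k$ have been obtained from assumptions on the distribution of gradient entries [10], and for the EF21 method when features are rare [11]. Moayedikia [12] proves dimension-free buffer bounds for a different recursion with decaying feedback, at the price of an error floor.

With *exact* gradients, memoryless coordinate and subspace methods have rates governed by coordinate-wise smoothness or the Hessian trace [13–17]. These rates are the model for our results on random operators, and we do not claim to improve them when $\sigma=0$. With stochastic gradients, however, unbiased memoryless sketching multiplies the variance by $d/k$. We show that memory keeps these finer smoothness constants and removes the variance blow-up.

Several of our tools are borrowed:

- The virtual iterate comes from [1, 18], the quadratic weights from [1], and the warm-up phase from [19].
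- Condition (B) below is a form of expected separable overapproximation [14], used with a heavy-ball energy [20].
- The top-$k$ norm and its dual appear in [21].
- Our momentum step has the quasi-hyperbolic form [22]. Its analysis uses a weighted convexity inequality as in [23] and restarts as in [24].

### 1.2 Contributions

Write $D(x,p)=f(x+p)-f(x)-\langle\nabla f(x),p\rangle$. Let $L_q$ be the smallest constant with $D(x,p)\le\frac{L_q}2\|p\|_q^2$ for all $x,p$, and take $L=L_2$. For $f\in C^2$ let $L_{\rm tr}=\sup_x\operatorname{tr}\nabla^2f(x)$. Each of $L_\infty$, $dL_1$ and $L_{\rm tr}$ lies between $L$ and $dL$, and $L_{\rm tr}$ is the smallest of the three.

| operator | admissible $\Lambda$ |
|---|---|
| any $k$-contraction | $Ld/k$ |
| $\operatorname{top}_k$: keep the $k$ entries of largest magnitude | $2L+2L_\infty/k$ |
| $\operatorname{rand}_k$: keep a uniformly random set of $k$ entries | $3L+2dL_1/k$ |
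| $\operatorname{proj}_k$: project on a uniformly random $k$-dimensional subspace | $3L+L_{\rm tr}/k$ |

*Table 1. The first row applies to all three concrete operators, so one can always take $\Lambda\le Ld/k$.*

For these constants we improve the two bounds in (3) to

$$
O\Big(\frac\Lambda\mu\log\frac1\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\Big)
\qquad\text{and}\qquad
O\Big(\sqrt{\frac dk\cdot\frac\Lambda\mu}\,\log\frac1\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\Big). \tag{4}
$$

The first holds for Mem-SGD itself (Theorem 2.3). The second holds after adding momentum at the receiver, still with one gradient and one message per step (Theorem 2.5). Neither hides logarithmic factors. We also sharpen (2) under its own assumptions and stepsizes (Proposition 2.4).

The gain depends on the problem. If $\Lambda=O(L)$, the first bound is that of uncompressed SGD. If a constant fraction of the Hessian eigenvalues are of order $L$, then (4) has the same order as (3).

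Section 2 states the results and Section 3 outlines the proofs. Section 4 gives applications and lower bounds.

## 2 SGD with Memory

Write $\nabla_t=\nabla f(x_t)$, $\xi_t=\nabla f_{i_t}(x_t)-\nabla_t$ and $e_t=\mathbb Ef(x_t)-f^\star$. We use only that $\xi_t$ has mean zero given the past and that, along the iterates,

$$
\mathbb E\|\xi_t\|^2\le\sigma^2+Me_t. \tag{5}
$$

The assumption of [1] implies (5) with $M=0$ and $\sigma=G$.

### 2.1 Compression Operators and Smoothness

**Definition 2.1 (admissible constant).** A number $\Lambda\ge\mu/\delta$ is *admissible* for $f$ and $\operatorname{comp}$ if one of the following conditions holds.

**(A)** There is a norm $\|\cdot\|_c$ such that, for all $x,p$, we have $D(x,p)\le\frac\Lambda2\|p\|_c^2$ and

$$
\delta\|p\|^2\le\|p\|_c^2\le\|p\|^2-\mathbb E\|p-\operatorname{comp}(p)\|^2. \tag{6}
$$

**(B)** We have $\operatorname{comp}(p)=Pp$ for a random orthogonal projection $P$, independent of $p$, with $\mathbb EP=\delta I$. Moreover, $\mathbb ED(x,Pp)\le\frac\Lambda2\delta^2\|p\|^2$ for all $x,p$.

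In case (B) we put $\|p\|_c=\sqrt\delta\|p\|$, so that (6) holds in both cases. We set $\beta=0$ in case (A) and $\beta=1$ in case (B).

**Lemma 2.2.** *The constants in Table 1 are admissible.*

The proof is in Appendix A.1. With a shared random seed, $\operatorname{proj}_k$ transmits $k$ numbers. Its output is dense, and it needs more local arithmetic than the two sparsifiers.

### 2.2 Memory as Momentum

The following observation motivates the analysis. For a random projection,

$$
\mathbb E[x_{t+1}-x_t\mid p_t]=-\delta p_t,\qquad \mathbb E[m_{t+1}\mid p_t]=(1-\delta)p_t.
$$

On average, this is a heavy ball with friction $\delta$. The memory acts as a velocity, and its growth is paid for by a decrease of $f$. Only the curvature along the transmitted vector should then matter.

For top-$k$ the mechanism is different. Each step removes $\|\operatorname{top}_k(p_t)\|^2$ from the squared norm of the memory. This pays for the curvature along $p_t$ whenever $f$ is smooth in the top-$k$ norm.

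### 2.3 Algorithms and Convergence Results

**Theorem 2.3.** *Let $\Lambda$ be admissible and assume (5). Put $a=256(\Lambda+M)/\mu$ and fix integers $t_0\ge0$, $T\ge1$. Run (1) with*

$$
\eta_t=\frac{8}{\mu\,(a+\max\{t-t_0,0\})}.
$$

*Let $\bar x_T=S_T^{-1}\sum_{j<T}w_jx_{t_0+j}$, where $w_j=(a+j)^2$ and $S_T=\sum_{j<T}w_j$. Then*

$$
\mathbb Ef(\bar x_T)-f^\star\le\frac{24\sigma^2}{\mu T}+\frac{a^3}{T(T+a)^2}\exp\Big(-\frac{4t_0}a\Big)e_0. \tag{7}
$$

For $\varepsilon\le e_0$, choose $t_0=\lceil\frac a4\log\frac{2e_0}\varepsilon\rceil$ and $T=\lceil\max\{a,48\sigma^2/(\mu\varepsilon)\}\rceil$. The error is then at most $\varepsilon$ after

$$
O\Big(\frac{\Lambda+M}\mu\log\frac{2e_0}\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\Big)
$$

steps. Under the assumptions of [1], an improvement is available without knowing $\Lambda$.

**Proposition 2.4 (the original stepsizes).** *Let $\Lambda$ be admissible. Assume $\mathbb E\|\nabla f_{i_t}(x_t)\|^2\le G^2$ for all $t$, and (5) with $M=0$ and $\sigma\le G$. Use the stepsizes and weights above with $t_0=0$ and $a=32d/k$. Then, for all $T\ge1$,*

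$$
\mathbb Ef(\bar x_T)-f^\star\le\frac{24\sigma^2}{\mu T}+\frac{114\,G^2}{\delta\mu T}\min\Big\{1,\Big(\frac{257\Lambda}{\mu T}\Big)^2\Big\}.
$$

Taking $\Lambda=L/\delta$ and using $\min\{1,y^2\}\le y$ recovers (2).

To accelerate, we keep $p_t,g_t,m_{t+1}$ as in (1), with a constant stepsize $\eta$. Only the receiver's update changes:

$$
v_{t+1}=\frac{v_t+g_t}{1+\theta},\qquad x_{t+1}=x_t-g_t-\rho v_{t+1}. \tag{8}
$$

A *stage of length $N$* starts from $m_0=v_0=0$, returns $\bar x=\frac1N\sum_{t<N}x_t$, and uses

$$
\rho=\frac\delta{150},\qquad\theta=\frac{12}N,\qquad\eta=\frac{\theta^2}{\rho\mu}.
$$

The receiver can compute $\bar x$ from the messages, so restarting at $\bar x$ needs no communication.

**Theorem 2.5.** *Let $\Lambda$ be admissible and assume (5) with $M=0$. A stage of length $N\ge N_0:=1800\sqrt{\Lambda/(\delta\mu)}$ satisfies*

$$
\mathbb Ef(\bar x)-f^\star\le\frac{e_0}4+\frac{900\sigma^2}{\mu N}. \tag{9}
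$$

*For $\varepsilon\le e_0$, run $K=\lceil\log_4(2e_0/\varepsilon)\rceil$ stages, each starting from the previous output, with lengths*

$$
N_s=\Big\lceil N_0+2^{s-K}\,\frac{3600\sigma^2}{\mu\varepsilon}\Big\rceil,\qquad s=1,\dots,K.
$$

*The final expected error is at most $\varepsilon$. The total number of steps is at most $K(N_0+1)+7200\sigma^2/(\mu\varepsilon)$.*

We have not optimized the numerical constants.

## 3 Proof Outline

The lemmas of this section are proved in Appendices A.2 and A.3. Put $u_t=\eta_t\nabla f_{i_t}(x_t)$ and

$$
W_t=\mathbb E\|p_t\|^2-\mathbb E\|m_t\|^2,\qquad C_t=\mathbb E\|p_t\|_c^2,\qquad J_t=\mathbb E\langle\nabla_t,p_t\rangle.
$$

Thus $W_t$ is the energy that enters the memory, and at least $C_t$ leaves it. Since $J_t=\mathbb E\langle\nabla_t,m_t\rangle+\eta_t\mathbb E\|\nabla_t\|^2$, conditions (5) and (6) give

$$
W_t=2\eta_t\mathbb E\langle\nabla_t,m_t\rangle+\mathbb E\|u_t\|^2\le2\eta_tJ_t+\eta_t^2(\sigma^2+Me_t), \tag{10}
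$$

$$
\mathbb E\|m_{t+1}\|^2\le\mathbb E\|m_t\|^2+W_t-C_t,\qquad\delta\,\mathbb E\|m_{t+1}\|^2\le C_t. \tag{11}
$$

These relations hold for both algorithms.

**Perturbed iterate analysis.** For (1), the point $\tilde x_t=x_t-m_t$ satisfies $\tilde x_{t+1}=\tilde x_t-u_t$. Define

$$
\Psi_t=\mathbb E\|\tilde x_t-x^\star\|^2+(1+\delta/2)\,\mathbb E\|m_t\|^2.
$$

The first estimate does not use smoothness.

**Lemma 3.1.** *If $\mu\eta_t\le\delta/4$, the iterates of (1) satisfy*

$$
\Psi_{t+1}\le\Big(1-\frac{\mu\eta_t}2\Big)\Psi_t-2\eta_te_t+2\eta_t^2(\sigma^2+Me_t)+4\eta_tJ_t-\frac{C_t}2.
$$

**Paying for the memory.** It remains to control $J_t$. This is where admissibility enters.

**Lemma 3.2.** *The iterates of (1) satisfy $J_t\le\frac18e_t+4\Lambda C_t+\frac\beta\delta(e_t-e_{t+1})$.*

Suppose that the stepsizes are non-increasing and that $\eta_t\le\bar\eta:=1/(32(\Lambda+M))$. Then $\mu\eta_t\le\delta/32$ and $16\eta_t\Lambda C_t\le C_t/2$. For $\Phi_t:=\Psi_t+4\beta\eta_te_t/\delta$, the two lemmas give

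$$
\Phi_{t+1}\le\Big(1-\frac{\mu\eta_t}2\Big)\Phi_t-\Big(\frac32-2\eta_tM-\frac{2\beta\mu\eta_t}\delta\Big)\eta_te_t+2\eta_t^2\sigma^2.
$$

Since $\mu/\delta\le\Lambda$, the second bracket is at least one. Hence

$$
\Phi_{t+1}\le\Big(1-\frac{\mu\eta_t}2\Big)\Phi_t-\eta_te_t+2\eta_t^2\sigma^2. \tag{12}
$$

**Averaging.** We use a variant of [1, Lemma 3.3].

**Lemma 3.3.** *Let $a\ge4$, $\eta_j=8/(\mu(a+j))$ and $w_j=(a+j)^2$. If $\phi_j\ge0$ and $\phi_{j+1}\le(1-\mu\eta_j/2)\phi_j-\eta_je_j+r_j$, then*

$$
\sum_{j<T}w_je_j\le\frac{\mu a^3}8\phi_0+\sum_{j<T}\frac{w_j}{\eta_j}r_j.
$$

*For $r_j=2\eta_j^2\sigma^2$, the last sum is at most $8T(T+2a)\sigma^2/\mu$. Moreover, $S_T\ge T(T+a)^2/3$.*

**Proof of Theorem 2.3.** During the first $t_0$ steps, $\eta_t=\bar\eta=8/(\mu a)$. By (12),

$$
\Phi_{t_0}\le\exp(-4t_0/a)\,\Phi_0+\frac{32\sigma^2}{\mu^2a}.
$$

Strong convexity and $\mu\bar\eta\le\delta/32$ give $\mu\Phi_0\le\frac{17}8e_0$. Applying Lemma 3.3 from time $t_0$, we obtain

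$$
\sum_{j<T}w_je_{t_0+j}\le\frac{17a^3}{64}\exp(-4t_0/a)\,e_0+\frac{4a^2+8T(T+2a)}{\mu}\,\sigma^2.
$$

The last numerator is at most $8(T+a)^2$. Dividing by $S_T$ and using convexity proves (7). ∎

**Adding momentum.** For a stage of (8), put $W=\sum_{t<N}W_t$ and $V=\sum_{t<N}\mathbb E\langle\nabla_t,v_t\rangle$. Summing (10) and (11) gives

$$
0\le\sum_{t<N}C_t\le W\le2\eta\sum_{t<N}J_t+N\eta^2\sigma^2. \tag{13}
$$

The condition $N\ge N_0$ implies $\theta\le\rho$ and $\eta\le1/(150\Lambda)$. The key fact is that $V$ cancels the cost of the memory.

**Lemma 3.4.** *Under the assumptions of Theorem 2.5, $\;V+W/\eta\le2e_0/\rho+75N\eta\sigma^2$.*

**Proof of Theorem 2.5.** Let $\omega=\theta/\rho\le1$ and

$$
z_t=\omega(x_t-x^\star)-v_t-(1+\omega)m_t.
$$

From (8) we have $v_{t+1}-v_t=g_t-\theta v_{t+1}$, and therefore $z_{t+1}=z_t-(1+\omega)u_t$. By the identity in (10),

$$
\mathbb E\|z_{t+1}\|^2=\mathbb E\|z_t\|^2-2(1+\omega)\eta\,\mathbb E\langle\nabla_t,\omega(x_t-x^\star)-v_t\rangle+(1+\omega)^2W_t.
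$$

Sum over $t<N$. Convexity, $W\ge0$ and Lemma 3.4 yield

$$
\omega\sum_{t<N}e_t\le\frac{\omega^2}{2\eta}\mathbb E\|x_0-x^\star\|^2+V+\frac W\eta\le\frac{3e_0}\rho+75N\eta\sigma^2,
$$

where we used $\omega^2/\eta=\mu/\rho$ and strong convexity. Dividing by $\omega N$ gives (9).

The argument allows a random starting point. After $K$ stages the error is thus at most

$$
4^{-K}e_0+\sum_{s=1}^K4^{s-K}\frac{900\sigma^2}{\mu N_s}\le\frac\varepsilon2+\frac\varepsilon4\sum_{s=1}^K2^{s-K}\le\varepsilon.
$$

Summing the lengths $N_s$ gives the number of steps. ∎

## 4 Examples

### 4.1 Linear Models

Let $f_i(x)=\ell_i(a_i^\top x)+\frac\mu2\|x\|^2$, with $\ell_i\in C^2$, $0\le\ell_i''\le1$ and $\|a_i\|\le R$. This includes the logistic regression problems of [1]. Each $f_i$ is convex and $\bar L$-smooth for $\bar L=R^2+\mu$. Hence (5) holds with $M=4\bar L$ and $\sigma^2=2\mathbb E_i\|\nabla f_i(x^\star)\|^2$ (see [3]).

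Since $\nabla^2f\preceq\frac1n\sum_ia_ia_i^\top+\mu I$, we have:

- $L_{\rm tr}\le R^2+d\mu$ for every dataset.
- $dL_1\le R^2+d\mu$ if all features have the same second moment.
- $L_\infty\le sR^2+d\mu$ if the $a_i$ have $s$ nonzero entries on average.

With $\operatorname{proj}_k$ on arbitrary data, or $\operatorname{rand}_k$ on equally scaled features, Mem-SGD therefore needs

$$
O\Big(\Big(\frac{\bar L}\mu+\frac dk\Big)\log\frac{2e_0}\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\Big)
$$

steps. If $\bar L/\mu\ge d$, one number per step suffices to match the standard bound for SGD at every accuracy. By comparison, when the data have a dominant direction, so that $L\asymp\bar L$, the first bound in (3) contains the product $\frac dk\cdot\frac{\bar L}\mu$.

For $\operatorname{top}_k$, the term $\bar L/\mu$ above is multiplied by $1+s/k$. For the RCV1 data used in [1], $s\approx71$ while $d=47{,}236$.

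### 4.2 Lower Bounds

Consider exact gradients and a constant stepsize. For $\eta=\bar\eta$, inequality (12) gives $\mathbb E\|x_t-x^\star\|^2\le2\Phi_0\exp(-\mu t/(64\Lambda))$. The next result shows that, for constant stepsizes, the terms $dL_1/k$ and $L_\infty/k$ in Table 1 cannot be dropped.

**Proposition 4.1.**

*(i) Let $k<d$, $\kappa\ge8$, $f(x)=\frac L2x_{(1)}^2+\frac\mu2\sum_{j>1}x_{(j)}^2$ and $x_0=(1,1,0,\dots,0)$. For Mem-SGD with $\operatorname{rand}_k$ and any constant $\eta>0$, either $\mathbb E\|x_t\|^2$ is unbounded or $\mathbb E\|x_t\|^2\ge(1-4\delta/\kappa)^{2t}$ for all $t$.*

*(ii) Let $r$ be an integer with $3\le r\le\min\{d/k,\kappa/6\}$. For every $\eta\ge4/(rL)$, there are a $\mu$-strongly convex, $L$-smooth $f$ with $L_\infty\le rkL+d\mu$ and a starting point for which the iterates of Mem-SGD with $\operatorname{top}_k$ do not converge to $x^\star$.*

On the function in (i), random-$k$ needs $\Omega(\frac dk\kappa\log\frac1\varepsilon)$ steps to reach and keep error $\varepsilon$. By Theorem 2.3, top-$k$ needs only $O((\kappa+\frac dk)\log\frac{2e_0}\varepsilon)$. The two operators have the same contraction constant, so no analysis based on that constant alone can give the latter bound.

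### 4.3 Several Workers

Suppose $f$ is the average of the local objectives of $q$ workers. Each has its own memory and independent gradient noise of variance at most $\sigma^2$. Let all workers use the same random projection in each step, and let the receiver average their messages.

By linearity, the average memory follows the single-worker recursion with the average stochastic gradient. Theorems 2.3 and 2.5 therefore hold for $\operatorname{rand}_k$ and $\operatorname{proj}_k$ with $\sigma^2/q$ in place of $\sigma^2$. No similarity between the local objectives is needed, and each link carries $k$ numbers per step in each direction.

## 5 Conclusion

The cost of sparsification with memory is controlled by the smoothness of the objective relative to the compressor. This improves the known rates for Mem-SGD and for accelerated compressed SGD while keeping the noise term $O(\sigma^2/(\mu\varepsilon))$. Our lower bounds cover only constant stepsizes. We leave open the extension of the top-$k$ bound to several workers, and acceleration when $M>0$.

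# Appendix

## A Proofs

### A.1 Useful facts

Since $D(x,\cdot)$ is convex,

$$
D(x,p+p')\le\tfrac12D(x,2p)+\tfrac12D(x,2p'). \tag{14}
$$

In case (A), let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_c$. By (6),

$$
\|p\|_c\le\|p\|\le\|p\|_*\le\delta^{-1/2}\|p\|.
$$

We also have the standard inequality

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2\Lambda}\|\nabla f(y)-\nabla f(x)\|_*^2. \tag{15}
$$

To see this, note that $f-\langle\nabla f(x),\cdot\rangle$ is minimal at $x$, and minimize its smoothness upper bound around $y$.

In case (B), averaging over $P$ gives

$$
\mathbb Ef(x_t-g_t)-f^\star\le e_t-\delta J_t+\frac{\Lambda\delta}2C_t. \tag{16}
$$

**Proof of Lemma 2.2.** Strong convexity gives $L,L_1\ge\mu$ and $L_\infty,L_{\rm tr}\ge d\mu$. Hence $\Lambda\ge\mu/\delta$ in each row.

*General contractions.* Condition (A) holds with $\|p\|_c=\sqrt\delta\|p\|$ and $\Lambda=L/\delta$.

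*Top-$k$.* Let $\|p\|_c=\|\operatorname{top}_k(p)\|$. This is the maximum Euclidean norm of a restriction of $p$ to $k$ coordinates, so it is a norm, and it satisfies (6). The remainder $p'=p-\operatorname{top}_k(p)$ has $\|p'\|_\infty^2\le\|p\|_c^2/k$. By (14),

$$
D(x,p)\le L\|p\|_c^2+L_\infty\|p'\|_\infty^2\le(L+L_\infty/k)\|p\|_c^2,
$$

which proves (A).

*Random-$k$.* We compare with sampling with replacement, following [25]. Draw $j_1,\dots,j_k$ independently and uniformly from $[d]$. Let $\Omega$ be a uniformly chosen $k$-set containing them, and let $P$ project on its coordinates. By symmetry, $\Omega$ is uniform, and given $\Omega$ each $j_l$ is uniform on $\Omega$.

Let $p^{[j]}$ be $p$ with all entries but the $j$-th set to zero, and put $\zeta_l=p^{[j_l]}-p/d$. Then

$$
Pp=\mathbb E\Big[\delta p+\sum_{l=1}^k\zeta_l\;\Big|\;\Omega\Big].
$$

The $\zeta_l$ are independent and centered. For every fixed $y$, (14) gives

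$$
\mathbb Ef(y+\zeta_l)-f(y)=\mathbb ED(y,\zeta_l)\le\Big(\frac{L_1}d+\frac L{d^2}\Big)\|p\|^2.
$$

Apply Jensen's inequality and then remove the $\zeta_l$ one at a time. This yields

$$
\mathbb ED(x,Pp)\le D(x,\delta p)+k\Big(\frac{L_1}d+\frac L{d^2}\Big)\|p\|^2\le\frac{\delta^2}2\Big(L+\frac{2dL_1}k+\frac{2L}k\Big)\|p\|^2,
$$

which proves (B).

*Random subspaces.* Rotation invariance gives $\mathbb EP=\delta I$. We may assume $k<d$ and $p\ne0$. Write $Pp=bp+z$ with $z\perp p$. Then $b=\|Pp\|^2/\|p\|^2$ has the $\operatorname{Beta}(\frac k2,\frac{d-k}2)$ distribution. Given $b$, the vector $z$ is uniform on the sphere in $p^\perp$ of squared radius $b(1-b)\|p\|^2$. Also,

$$
\mathbb Eb=\delta,\qquad\mathbb Eb^2=\frac{k(k+2)}{d(d+2)}\le3\delta^2,\qquad\mathbb E\,b(1-b)=\frac{k(d-k)}{d(d+2)}\le\frac{(d-1)\delta^2}k.
$$

The Hessian is positive semidefinite, so its restriction to $p^\perp$ has trace at most $L_{\rm tr}$. Thus $z\mapsto f(y+z)-\frac{L_{\rm tr}}{2(d-1)}\|z\|^2$ is superharmonic on $p^\perp$, and its spherical means are at most $f(y)$. With $y=x+bp$ we obtain

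$$
\mathbb ED(x,Pp)\le\mathbb ED(x,bp)+\frac{L_{\rm tr}}{2(d-1)}\mathbb E\|z\|^2\le\frac{\delta^2}2\Big(3L+\frac{L_{\rm tr}}k\Big)\|p\|^2.
$$

This proves (B). ∎

### A.2 Proof of the Main Theorem

**Proof of Lemma 3.1.** Expanding the square and using the identity in (10),

$$
\mathbb E\|\tilde x_{t+1}-x^\star\|^2=\mathbb E\|\tilde x_t-x^\star\|^2-2\eta_t\mathbb E\langle\nabla_t,x_t-x^\star\rangle+W_t.
$$

Strong convexity and $\|x_t-x^\star\|^2\ge\frac12\|\tilde x_t-x^\star\|^2-\|m_t\|^2$ give

$$
2\mathbb E\langle\nabla_t,x_t-x^\star\rangle\ge2e_t+\frac\mu2\mathbb E\|\tilde x_t-x^\star\|^2-\mu\mathbb E\|m_t\|^2.
$$

By (11), $(1+\delta/2)\mathbb E\|m_{t+1}\|^2\le\mathbb E\|m_t\|^2+W_t-C_t/2$. Together, these show

$$
\Psi_{t+1}\le\Big(1-\frac{\mu\eta_t}2\Big)\mathbb E\|\tilde x_t-x^\star\|^2+(1+\mu\eta_t)\mathbb E\|m_t\|^2-2\eta_te_t+2W_t-\frac{C_t}2.
$$

For $\mu\eta_t\le\delta/4$ we have $1+\mu\eta_t\le(1-\mu\eta_t/2)(1+\delta/2)$. The inequality in (10) completes the proof. ∎

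**Proof of Lemma 3.2.** In case (A),

$$
f^\star\le f(x_t-8p_t)\le f(x_t)-8\langle\nabla_t,p_t\rangle+32\Lambda\|p_t\|_c^2.
$$

Take expectations and divide by $8$. In case (B), inequality (16) gives the stronger bound $J_t\le(e_t-e_{t+1})/\delta+\Lambda C_t/2$. ∎

**Proof of Lemma 3.3.** Since $(y-4)y^2\le(y-1)^3$ for $y\ge1$, we have $(1-\mu\eta_j/2)w_j/\eta_j\le w_{j-1}/\eta_{j-1}$. Multiply the recursion by $w_j/\eta_j$ and telescope to get the first claim. The second follows from $2w_j\eta_j=16(a+j)/\mu$. Finally,

$$
S_T\ge T\Big(\frac{T^2}3+\Big(a-\frac12\Big)T+a^2-a\Big)\ge\frac{T(T+a)^2}3.\qquad∎
$$

**Proof of Proposition 2.4.** Here $\mu\eta_t\le\delta/4$ for all $t$. Also $\mathbb E\|\nabla_t\|^2\le G^2$, so $e_t\le G^2/(2\mu)$ and $\Psi_0\le G^2/\mu^2$.

Let $t_1$ be the first index with $a+t_1\ge256\Lambda/\mu$. Then $t_1\ge1$ and $a+t_1\le257\Lambda/\mu$. Set $\phi_t=\Psi_t$ for $t<t_1$ and $\phi_t=\Phi_t$ for $t\ge t_1$.

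For $t\ge t_1$, recursion (12) applies. For $t<t_1$, use Lemma 3.1 with the bound $4\eta_tJ_t-C_t/2\le8\eta_t^2G^2/\delta$, which follows from Young's inequality and (6). Lemma 3.3 therefore applies with

$$
r_t=2\eta_t^2\sigma^2+\mathbf 1_{t<t_1}\frac{8\eta_t^2G^2}\delta+\mathbf 1_{t=t_1-1}\frac{2\eta_tG^2}{\delta\mu}.
$$

The last term bounds $\Phi_{t_1}-\Psi_{t_1}$.

Put $b=a+\min\{t_1,T\}$. The initial term and the two indicator terms contribute at most $4$, $32$ and $2$ times $b^2G^2/(\delta\mu)$, respectively. Hence

$$
\sum_{t<T}w_te_t\le\frac{8(T+a)^2\sigma^2}\mu+\frac{38\,b^2G^2}{\delta\mu}.
$$

Divide by $S_T$, and use convexity and $b/(T+a)\le\min\{1,257\Lambda/(\mu T)\}$. ∎

### A.3 Proof of Lemma 3.4

Sums over $t$ run over $0\le t<N$.

**Case (B).** By (8) and convexity,

$$
f(x_t-g_t)\ge f(x_{t+1})+\rho\langle\nabla_{t+1},v_{t+1}\rangle.
$$

Insert this in (16) for $t<N-1$. For $t=N-1$, use $f(x_t-g_t)\ge f^\star$ instead. Summing, with $v_0=0$, and applying (13), we get

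$$
\rho V\le e_0-\delta\sum_tJ_t+\frac{\Lambda\delta}2\sum_tC_t\le e_0-\frac{\delta(1-\eta\Lambda)}{2\eta}W+\frac\delta2N\eta\sigma^2.
$$

Divide by $\rho=\delta/150$. Since $75(1-\eta\Lambda)\ge1$ and $W\ge0$, the claim follows.

**Case (A).** For a random sequence $y$, write $[y]=(\sum_t\mathbb E\|y_t\|^2)^{1/2}$. Define $[y]_c$ and $[y]_*$ in the same way from the other two norms. Put

$$
X=[\nabla]_*,\qquad Q^2=X^2+N\sigma^2,
$$

so that $[u]\le\eta Q$.

*Step 1: the memory.* By (13), $[p]_c^2\le W\le2\eta X\sqrt W+N\eta^2\sigma^2$. Hence

$$
\sqrt W\le\eta(2X+\sqrt N\sigma)\le\sqrt5\,\eta Q.
$$

The conditional mean of $p_t$ given the past is $m_t+\eta\nabla_t$. Jensen's inequality then gives $[m]_c\le[p]_c+\eta X$. Thus

$$
W/\eta\le5\eta Q^2,\qquad[m]_c\le\tfrac72\eta Q. \tag{17}
$$

*Step 2: splitting the momentum.* Let $\gamma=\theta+2\rho\in[2\rho,\delta/50]$ and $\alpha=1/(1+\gamma)$. For any sequence $y$, define the moving average

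$$
\hat y_t=\alpha^{t+1}y_0+(1-\alpha)\sum_{s\le t}\alpha^{t-s}y_s.
$$

It is a convex combination of $y_0,\dots,y_t$, with $\hat y_0=y_0$ and $\hat y_{t+1}=\alpha\hat y_t+(1-\alpha)y_{t+1}$. By (8),

$$
(1+\gamma)(x_{t+1}-\hat x_{t+1})=x_t-\hat x_t-g_t-\rho v_{t+1},\qquad(1+\gamma)v_{t+1}=v_t+g_t+2\rho v_{t+1}.
$$

So $b_t:=-v_t-2(x_t-\hat x_t)$ satisfies $b_0=0$ and $(1+\gamma)b_{t+1}=b_t+g_t$. That is, $b_t=\sum_{s<t}\alpha^{t-s}g_s$.

Let $B_t=\sum_{s<t}\alpha^{t-s}u_s$. Then $V=V_1+V_2+V_3$, where

$$
V_1=-2\sum_t\mathbb E\langle\nabla_t,x_t-\hat x_t\rangle,\qquad V_2=-\sum_t\mathbb E\langle\nabla_t,B_t\rangle,\qquad V_3=-\sum_t\mathbb E\langle\nabla_t,b_t-B_t\rangle.
$$

*Step 3: the three terms.* Apply (15) with $x=x_t$ and $y=x_s$, and average over $s$ with the weights of the moving average. Convexity of $\|\cdot\|_*^2$ gives

$$
\mathbb E\langle\nabla_t,x_t-\hat x_t\rangle\ge e_t-\hat e_t+\frac1{2\Lambda}\mathbb E\|\nabla_t-\hat\nabla_t\|_*^2.
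$$

We have $e_0=\hat e_0$, and $e_t-\hat e_t=(\hat e_t-\hat e_{t-1})/\gamma$ for $t\ge1$. With $Y=[\nabla-\hat\nabla]_*$, telescoping yields

$$
V_1\le\frac{2e_0}\gamma-\frac{Y^2}\Lambda.
$$

Next, $(1+\gamma)B_{t+1}=B_t+u_t$, and $B_t$ is determined by the past. Therefore

$$
-2\eta\,\mathbb E\langle\nabla_t,B_t\rangle=\mathbb E\|u_t\|^2+\mathbb E\|B_t\|^2-(1+\gamma)^2\mathbb E\|B_{t+1}\|^2.
$$

Sum this identity and put $h_t=\gamma B_{t+1}/\eta$. Since $B_0=0$,

$$
V_2\le\frac\eta2Q^2-\frac\eta\gamma[h]^2.
$$

Finally, $g_s-u_s=m_s-m_{s+1}$ and $m_0=0$ give

$$
b_t-B_t=-\alpha m_t+(1-\alpha)\sum_{s<t}\alpha^{t-s}m_s.
$$

This is a convolution of $m$ with a kernel of $\ell_1$ norm at most $2$. Hence $[b-B]_c\le2[m]_c$, and (17) gives $V_3\le7\eta Q^2$. Adding the three bounds and (17),

$$
V+\frac W\eta\le\frac{25}2\eta(X^2+N\sigma^2)+\frac{2e_0}\gamma-\frac{Y^2}\Lambda-\frac\eta\gamma[h]^2. \tag{18}
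$$

*Step 4: absorbing $X$.* Let $\bar\xi_t=(1-\alpha)\sum_{s\le t}\alpha^{t-s}\xi_s$. Since $\gamma\alpha=1-\alpha$,

$$
\nabla_t=(\nabla_t-\hat\nabla_t)+h_t-\bar\xi_t+\alpha^{t+1}\nabla_0.
$$

The $\xi_s$ are martingale differences, so $\mathbb E\|\bar\xi_t\|^2\le\frac{1-\alpha}{1+\alpha}\sigma^2\le\gamma\sigma^2$. Inequality (15) gives $\mathbb E\|\nabla_0\|_*^2\le2\Lambda e_0$, and $\sum_t\alpha^{2t+2}\le1/(2\gamma)$. Using $\|\cdot\|_*^2\le\|\cdot\|^2/\delta$ on the two middle terms, we find

$$
X^2\le4\Big(Y^2+\frac{[h]^2}\delta+\frac{\gamma N\sigma^2}\delta+\frac{\Lambda e_0}\gamma\Big).
$$

As $50\eta\Lambda\le1$ and $50\gamma\le\delta$, it follows that

$$
\frac{25}2\eta X^2\le\frac{Y^2}\Lambda+\frac\eta\gamma[h]^2+N\eta\sigma^2+\frac{e_0}\gamma.
$$

Substituting into (18) gives $V+W/\eta\le3e_0/\gamma+14N\eta\sigma^2$. The claim follows from $\gamma\ge2\rho$. ∎

### A.4 Proof of Proposition 4.1

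**(i)** The gaps between selections of the first coordinate are independent geometric variables $\nu$, with $\mathbb E\nu=1/\delta$ and $\mathbb E\nu^2=(2-\delta)/\delta^2$. Each selection multiplies this coordinate by $1-\nu\eta L$.

If $\eta\ge2\delta/L$, then $\mathbb E(1-\nu\eta L)^2>1$. So $\mathbb E[z^\nu(1-\nu\eta L)^2]\ge1$ for some $z\in(0,1)$. Summing over the selection times gives $\sum_tz^t\mathbb E\|x_t\|^2=\infty$, and $\mathbb E\|x_t\|^2$ is unbounded.

If $\eta<2\delta/L$, then $\eta\mu\le\delta/4$. Let $\chi_t$ and $\pi_t$ be the second coordinates of $\mathbb Ex_t$ and $\mathbb Eg_t$. They satisfy $\chi_0=1$, $\pi_{-1}=0$ and

$$
\chi_{t+1}=\chi_t-\pi_t,\qquad\pi_t=(1-\delta)\pi_{t-1}+\delta\eta\mu\chi_t.
$$

Since $\frac{2(1-\delta)}{1-2\eta\mu}+\delta\le2$, induction shows $0\le\pi_t\le2\eta\mu\chi_t$. Thus $\chi_t\ge(1-4\delta/\kappa)^t$, and $\mathbb E\|x_t\|^2\ge\chi_t^2$ gives the claim.

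**(ii)** If $\eta\ge2/L$, take the function from (i) and $x_0=(1,0,\dots,0)$. The method is then gradient descent on one coordinate, with $|1-\eta L|\ge1$.

Otherwise put $\tau=\lceil2/(\eta L)\rceil+1\in[3,r]$ and $\lambda=2/(\eta\tau)\in[L/3,L]$. Fix numbers $1\ge q_1>\dots>q_\tau\ge\frac12$ and $\tau$ disjoint blocks of $k$ coordinates. Let $f$ be separable. A coordinate with value $y$ in block $j$ contributes $\psi_j(y)$, where

$$
\psi_j'(y)=\begin{cases}\lambda y,&y\le1,\\ \lambda+\lambda q_j(y-1)/j,&y>1.\end{cases}
$$

All other coordinates contribute $\mu y^2/2$ and start at zero. Every slope lies in $[L/(6r),L]\subseteq[\mu,L]$. So $f$ has the required constants, and $x^\star=0$.

Let $G_j=\lambda/(1-2q_j/\tau)$, so that $G_1>\dots>G_\tau>\lambda$. Start block $j$ at the value $1+j\eta G_j$, where its derivative equals $G_j$.

By induction, the $j$-th step selects block $j$ for $j\le\tau$. Indeed, the entries to be compressed are $j\eta G_l$ in blocks $l\ge j$, and $(j-l)\eta\lambda$ in blocks $l<j$. This step moves block $j$ to the value $1$.

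From then on, all blocks have derivatives of magnitude $\lambda$, so top-$k$ selects the block that has waited longest. That block moves by $\tau\eta\lambda=2$, from $\pm1$ to $\mp1$. The iterates therefore stay bounded away from $x^\star$. ∎
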